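# The Structural Bound on Restricted Isometry Holds for Almost Every Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing, an $m\times n$ matrix $\Phi$ acts on a $k$-sparse signal through one of its $k$-column submatrices. The structural bound of Sarvotham and Baraniuk limits how well conditioned all of these submatrices can be at once. We ask how many of them can beat the bound individually. For $n\ge 2m$ and every real or complex $\Phi$, the fraction that beat it by a fixed relative margin is at most $C\exp(-ck^2/m)$. Both the level of the bound and the order of the exponent are best possible. The structural bound is therefore the asymptotically exact limit of statistical restricted isometry when $k\gg\sqrt m$, and no limit at all when $k\ll\sqrt m$. For proportional $k$, $m$ and $n$ we also characterize the matrices that attain it. The main tool is a sharp inequality that extrapolates the conditioning of random submatrices from one size to any larger size.

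## I. Introduction

### A. Compressed Sensing and the Structural Bound

A compressed sensing (CS) matrix $\Phi$ measures a signal supported on a set $T$ through the submatrix $\Phi_T$ of columns indexed by $T$. Restricted isometry [2] asks that the singular values $s_{T,1}\ge\dots\ge s_{T,k}$ of all submatrices with $|T|=k$ lie in one short interval.

Sarvotham and Baraniuk [1] studied how short that interval can be. Let $r_1^2\ge\dots\ge r_k^2$ be the zeros of
$$f_k(x)=\frac{d^{\,n-k}}{dx^{\,n-k}}\left[x^{n-m}(x-1)^m\right].$$
Their *structural bound* reads $\max_T s_{T,1}/\min_T s_{T,k}\ge r_1/r_k$. It comes from averaging characteristic polynomials, which produces one support with a large top singular value and one with a small bottom singular value. As they point out, the bound is loose for large $n$.

### B. How Many Submatrices Can Beat the Bound?

Statistical restricted isometry [3], [4] allows some supports to fail, so two bad supports are no obstacle to it. Nevertheless, simulations in [1, Section V] show the squared singular values of random submatrices clustering around the $r_i^2$.

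This clustering does not occur for every matrix. If $\Phi=[\,I\ \ I\,]$ and $k\ll\sqrt m$, almost every submatrix has orthonormal columns. We therefore ask: **what is the largest fraction of the submatrices of one matrix that can each have condition number appreciably below $r_1/r_k$?**

### C. Notations and Definitions

The matrix $\Phi\in\mathbb C^{m\times n}$ has columns $\phi_i$ and singular values $S_1\ge\dots\ge S_m$. We put $A=\Phi^*\Phi$, and $P$ is the orthogonal projection onto $(\ker\Phi)^\perp$. For a square matrix $X$, the principal submatrix on $T$ is $X_T$. The singular values of $\Phi_T$ are the $|T|$ square roots of the eigenvalues of $A_T$, zeros included.

Row $i$ of a matrix $X$ is $X_i$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\xi_i$ for the indicator of $i\in T$ and put $Q=\operatorname{diag}(\xi_i)$. The sets $T+i$ and $T-i$ are $T\cup\{i\}$ and $T\setminus\{i\}$.

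**Definition 1.** The *spread* of a support $T$ of size $k$ is
$$\sigma(T)=\frac{s_{T,1}-s_{T,k}}{s_{T,1}+s_{T,k}},$$
with $\sigma(T)=1$ if $\Phi_T=0$. Thus $\Phi_T$ has condition number $(1+\sigma)/(1-\sigma)$. We write $\operatorname{Frac}_k$ for a fraction of the $\binom nk$ supports, and set
$$\tau=\sqrt{\frac{k(n-m)}{m(n-k)}}.$$

If $k/n=\sin^2\alpha$ and $m/n=\sin^2\beta$, then $\tau=\tan\alpha/\tan\beta$. This is the spread of the interval $[\sin(\beta-\alpha),\sin(\beta+\alpha)]$.

**Definition 2.** A random support has *density* $p$ if the $\xi_i$ are independent with mean $p$. Consider a sequence of matrices with $n\to\infty$. Its *bulk at density $p$ lies in* an interval if, for every $\eta>0$, the expected number of singular values of $\Phi_T$ farther than $\eta$ from that interval is $o(n)$.

Let $p=\sin^2\alpha<\gamma=\sin^2\beta\le1/2$, $a=\sin(\beta-\alpha)$ and $b=\sin(\beta+\alpha)$. *Wachter's law* $\mu_{p,\gamma}$ [5], also called the MANOVA law, has density $\sqrt{(x-a^2)(b^2-x)}\big/\big(2\pi p\,x(1-x)\big)$ on $[a^2,b^2]$.

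### D. Contributions

Most earlier work on random supports concerns achievability. Tropp [3] bounded the conditioning of random submatrices of incoherent matrices. Haikin, Zamir and Gavish [6] observed that random submatrices of equiangular tight frames (ETFs) follow Wachter's law, and proofs followed in [7], [8]. Marcus, Spielman and Srivastava [9] used Jacobi polynomials to find a single well-invertible submatrix.

Less is known in the converse direction. The erasure Welch bound [10] controls the second, third and fourth spectral moments for unit-norm frames, which does not locate the edges of the spectrum. Huang, Rudelson and Tikhomirov [11] show that well-invertible submatrices are rare under sparsity assumptions on the matrix. Haikin, Gavish, Mixon and Zamir [12] conjecture that, by several measures, no unit-norm frame has a more compact typical spectrum than Wachter's law.

Our results are the following.

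1. For $k<m\le n/2$, the structural bound holds, up to a small relative margin, for all but a fraction $Ce^{-ck^2/m}$ of the supports of every matrix. We assume neither tightness nor normalized columns. In this range, the condition-number case of the conjecture in [12] follows. We make no claim about either edge separately.
2. Neither the level nor the order of the exponent can be improved.
3. Typical conditioning at one density gives a sharp lower bound on typical singular values at every larger density.
4. For proportional sizes, the bound is attained exactly by matrices that are asymptotically tight, equal-norm and incoherent in a fourth-moment sense.

We use the device, standard in biased Fourier analysis [13, Ch. 8], of reading one multilinear polynomial under several product measures. The additional step is to read it twice at the *same* density, with opposite signs, which ties the two edges together. Our argument for $k\ll m$ is in the spirit of Hoory's Alon–Boppana bound for irregular graphs [14]. The equality case is analogous to the theorem of Abért, Glasner and Virág that Ramanujan graphs have few short cycles [15].

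### E. Organization of the Paper

Section II states the results. Section III proves the extrapolation inequality, and Section IV proves the converse bound. Section V treats equality and Section VI treats sharpness. Section VII concludes.

## II. Main Results

### A. Converse Bound for Almost Every Support

**Theorem 1** *(Statistical Structural Bound).* For every $\epsilon\in(0,1)$ there are $C,c>0$ such that, for all $1\le k<m\le n/2$ and all $\Phi\in\mathbb C^{m\times n}$,
$$\operatorname{Frac}_k\{\sigma(T)\le(1-\epsilon)\tau\}\le Ce^{-ck^2/m}.$$

When $k\gg\sqrt m$, a designer who gives up 99% of the supports still cannot beat $\tau$ by a fixed factor on the rest.

### B. Sharpness

**Theorem 2.** Let $1\le k<m\le n/2$ and $\epsilon\in(0,1)$.

1. As $k\to\infty$, we have $(r_1-r_k)/(r_1+r_k)=(1+o(1))\tau$, uniformly in $m$ and $n$.
2. Some real $\Phi$ has $\operatorname{Frac}_k\{\sigma(T)>(1+\epsilon)\tau\}\le Ce^{-ck}$, where $C,c>0$ depend only on $\epsilon$.
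3. If $k\le m/2$, some real $\Phi$ has $\operatorname{Frac}_k\{\sigma(T)=0\}\ge e^{-2k^2/m}$.

These statements follow from classical tools. By the first, Theorem 1 also holds with $\tau$ replaced by the spread $(r_1-r_k)/(r_1+r_k)$ of the structural bound.

### C. Extrapolation in the Sparsity

**Theorem 3** *(Extrapolation).* Let $0<p<p'<1$ and $0\le a\le b$. If the bulk of a sequence of matrices at density $p$ lies in $[a,b]$, then its bulk at density $p'$ lies in $[a',\infty)$, where
$$a'=\frac{a+b}{2}\sqrt{\frac{1-p'}{1-p}}-\frac{b-a}{2}\sqrt{\frac{p'}{p}}.$$

The number of rows plays no role here. If $a=\sin(\beta-\alpha)$, $b=\sin(\beta+\alpha)$, $p=\sin^2\alpha$ and $p'=\sin^2\theta$, then $a'=\sin(\beta-\theta)$. So Wachter's law gives equality for every $p'<\gamma$.

### D. Matrices that Attain the Bound

**Theorem 4** *(Equality).* Let $m/n\to\gamma=\sin^2\beta\in(0,1/2]$, and fix $p=\sin^2\alpha\in(0,\gamma)$. The following are equivalent.

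1. The bulk at density $p$ lies in $[\sin(\beta-\alpha),\sin(\beta+\alpha)]$.
2. All but $o(n)$ of $S_1,\dots,S_m$ equal $1+o(1)$, and $\sum_{i,j}|P_{ij}-\gamma\delta_{ij}|^4=o(n)$.
3. At every density $p'\in(0,\gamma)$, the expected eigenvalue distribution of $A_T$ converges to $\mu_{p',\gamma}$.

Any interval of optimal spread can be rescaled to the one in statement 1. The zeros of $f_k$ also have limiting distribution $\mu_{p,\gamma}$ when $k/n\to p$ [16]. Hence the agreement between zeros and squared singular values seen in [1] holds, in distribution, precisely for the optimal matrices.

## III. Extrapolation from One Density to Another

Throughout this section, the bulk at density $p=\sin^2\alpha$ lies in $[a,b]$, and $0<\alpha<\theta<\pi/2$.

### A. Reduction to Bounded Matrices

Choose $M$ with $M^2p/2>(b+1)^2$. Suppose that $d$ of the $S_j$ exceed $M$. Then $A\succeq M^2\Pi$ for a projection $\Pi$ of rank $d$.

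The matrix $\Pi_T$ has rank at most $d$, eigenvalues in $[0,1]$ and expected trace $pd$. On average, at least $pd/2$ of its eigenvalues therefore exceed $p/2$. At least as many singular values of $\Phi_T$ exceed $b+1$, so $d=o(n)$.

Replace each $S_j$ by $\min(S_j,M)$. This preserves $P$ and changes every $A_T$ by a matrix of rank $o(n)$, so it affects no statement about a bulk. We may thus assume that $\|\Phi\|\le M$. At density $p$ we then have
$$\mathbb E\operatorname{tr}(a^2I-A_T)_++\mathbb E\operatorname{tr}(A_T-b^2I)_+=o(n).\tag{1}$$

### B. One Polynomial Read in Three Ways

For a random matrix $X$, put $\|X\|_{\rm av}^2=n^{-1}\mathbb E\|X\|_F^2$. Suppose that the entries of $X(z)$ are multilinear polynomials in independent real variables $z_1,\dots,z_n$ of mean 0 and variance 1. The monomials are orthonormal, so *$\|X\|_{\rm av}$ does not depend on the law of the $z_i$.*

For $0<|\psi|<\pi/2$, take $T$ of density $\sin^2\psi$ and define
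$$\chi_i^\psi=\begin{cases}\cot\psi,&i\in T,\\-\tan\psi,&i\notin T.\end{cases}$$
These variables have mean 0 and variance 1, and
$$\sin\psi+\chi_i^\psi\cos\psi=\xi_i/\sin\psi.\tag{2}$$
Note that $\psi$ and $-\psi$ correspond to the same density.

Fix a real polynomial $g$, and let $F(T)=Q\,g(QAQ)$. As a function of $\xi$, this matrix has a multilinear extension $F(y)$ whose degree is bounded independently of $n$. Row $i$ vanishes when $\xi_i=0$. Hence
$$F(y)=\operatorname{diag}(y)\,h(y),$$
where row $h_i$ does not involve $y_i$.

The norm $\|h(y)\|$ is bounded on each fixed cube $[-K,K]^n$, uniformly in $n$. To see this, note that on $[0,1]^n$ the matrix $F(y)$ is an average of the bounded matrices $F(T)$. So $h$ is bounded on $[1/2,1]^n$. For $y\in[-K,K]^n$, the polynomial $s\mapsto h\big(\tfrac34\mathbf 1+s(y-\tfrac34\mathbf 1)\big)$ has bounded degree and is bounded for $|s|\le1/(4K+3)$. Lagrange interpolation then bounds it at $s=1$.

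Substitute $y_i=\sin\theta\,(\sin\theta+z_i\cos\theta)$. For every real $\psi$, define
$$U(z)=\sin\theta\;h(y),\qquad G_\psi(z)=\operatorname{diag}(\sin\psi+z_i\cos\psi)\,U(z).$$
Since $U_i$ does not involve $z_i$, each $G_\psi$ is multilinear and $\|G_\psi\|_{\rm av}=\|U\|_{\rm av}$. Call this common value $N$. By (2),
$$G_\theta(\chi^\theta)=F(T)\quad\text{at density }\sin^2\theta.\tag{3}$$

By (2) again, the matrices $G_\alpha(\chi^\alpha)$ and $G_{-\alpha}(\chi^{-\alpha})$ have their nonzero rows in a support of density $p$. Their operator norms are bounded. Therefore (1) gives
$$\|\Phi G_\alpha\|_{\rm av}\ge aN-o(1),\qquad\|\Phi G_{-\alpha}\|_{\rm av}\le bN+o(1).\tag{4}$$

### C. Proof of Theorem 3

Let $p'=\sin^2\theta$. As polynomials in $z$,
$$\sin2\alpha\;G_\theta=\sin(\theta+\alpha)\,G_\alpha-\sin(\theta-\alpha)\,G_{-\alpha}.$$
Multiply by $\Phi$, and apply the triangle inequality together with (3) and (4). At density $p'$ we obtain
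$$\|\Phi F\|_{\rm av}\ge\frac{a\sin(\theta+\alpha)-b\sin(\theta-\alpha)}{\sin2\alpha}\,\|F\|_{\rm av}-o(1)=a'\|F\|_{\rm av}-o(1).$$
By uniform approximation on $[0,M^2]$, this holds for every continuous real $g$.

There is nothing to prove if $a'\le0$. Otherwise let $0<s<s'<a'$, and take $g$ equal to 1 on $[0,s^2]$ and to 0 on $[s'^2,\infty)$. Then $\|\Phi F\|_{\rm av}\le s'\|F\|_{\rm av}$, which forces $\|F\|_{\rm av}=o(1)$. The expected number of singular values below $s$ is at most $n\|F\|_{\rm av}^2=o(n)$. $\square$

## IV. The Structural Bound for Almost Every Support

This section proves Theorem 1.

### A. Reduction to One Interval

A uniform $k$-set is a uniform $k$-subset of a uniform $n'$-set, for any $k\le n'\le n$. Replacing $n$ by $n'$ multiplies $\tau$ by at least $\sqrt{1-m/n'}$. After halving $\epsilon$, we may therefore assume that $n/m$ is bounded in terms of $\epsilon$.

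Suppose that the theorem fails. Then there is a sequence of instances with
$$k^2/m\to\infty,\qquad\operatorname{Frac}_k\{\sigma(T)\le(1-\epsilon)\tau\}\ge e^{-o(k^2/m)}.$$
Pass to a subsequence along which $m/n\to\gamma=\sin^2\beta\in(0,1/2]$ and $k/n$ converges.

Let $\nu$ be a median of the column norms. The interval $[s_{T,k},s_{T,1}]$ contains the norm of every column in $T$. It therefore contains $\nu$ for all but a fraction $2^{1-k}$ of the supports, and this fraction is negligible.

Put $t=(1-\epsilon/2)\tau$. On a logarithmic scale, an interval of spread $\sigma$ has length $2\operatorname{artanh}\sigma$. By convexity, the length for spread $t$ is at least $1+\epsilon/2$ times the length for spread $(1-\epsilon)\tau$. Consequently, every interval of spread at most $(1-\epsilon)\tau$ that contains $\nu$ lies in one of $O(1/\epsilon)$ fixed intervals of spread $t$.

Choose the most frequently used of these, and rescale $\Phi$ so that it becomes $[1-t,1+t]$. Let $\mathcal F$ be the family of all supports, of any size, whose singular values lie in this interval. By interlacing, $\mathcal F$ is closed under taking subsets. At any density $p\le k/n$, the event $|T|\le k$ has probability at least $1/2$. Hence
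$$Z(p):=\mathbb P(T\in\mathcal F)\ge\tfrac12\operatorname{Frac}_k(\mathcal F)\ge e^{-o(k^2/m)}.\tag{5}$$

### B. Proportional Sparsity

Suppose that $k/n\to\sin^2\alpha_*>0$. Then $t\to t_*<\tan\alpha_*/\tan\beta$. Choose $\alpha<\alpha_*$ and $\theta>\beta$ with $t_*<\tan\alpha/\tan\theta$.

Let $Y(T)$ count the singular values outside $[1-t,1+t]$. Adding a column changes $Y$ by at most 2. At density $\sin^2\alpha$, the bounded differences inequality [17, Ch. 6] gives
$$\mathbb P(Y=0)\le\exp\big(-(\mathbb EY)^2/2n\big).$$
By (5), $\mathbb EY=o(n)$. So the bulk at this density lies in $[1-t_*,1+t_*]$.

By Theorem 3, the bulk at density $\sin^2\theta$ lies above
$$\frac{\cos\theta}{\cos\alpha}-t_*\frac{\sin\theta}{\sin\alpha}>0.$$
However, $\Phi_T$ has at least $|T|-m$ zero singular values, and $\mathbb E|T|-m\sim(\sin^2\theta-\gamma)n$. This is a contradiction.

### C. Sublinear Sparsity

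Suppose that $k/n\to0$. Replace by zero every column $\phi_i$ with $\{i\}\notin\mathcal F$. This leaves $\mathcal F$ unchanged and makes all column norms at most 2.

**Step 1: Few columns are blocked.** For $T\in\mathcal F$, let $B(T)=\{i\notin T:T+i\notin\mathcal F\}$. Let $\mathbb P'$ and $\mathbb E'$ refer to density $p$ conditioned on $\mathcal F$, and put $q=1-p$. Since $\mathcal F$ is closed under subsets, every function $\varphi$ satisfies
$$\mathbb E'\sum_{i\in T}\varphi(T-i,i)=\frac pq\,\mathbb E'\sum_{i\notin T\cup B(T)}\varphi(T,i).\tag{6}$$
It follows that
$$\mathbb P'(j\in T)=p\big(1-\mathbb P'(j\in B)\big),\qquad\mathbb P'(i,j\in T)\le p^2\quad(i\ne j).\tag{7}$$

Differentiation gives $(\log Z)'=(\mathbb E'|T|-pn)/(pq)=-\mathbb E'|B|/q$. By (5), $\log Z$ varies by $o(k^2/n)$ on $(0,k/n]$. Apply the mean value theorem on $[(1-\delta)k/n,\,k/n]$, with $\delta\to0$ sufficiently slowly. We obtain a density $p\sim k/n$ at which
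$$\mathbb E'|B|=o(k),\qquad\mathbb E'|T|\sim k.$$
Fix this density, and note that $\tau^2\sim p(1-\gamma)/\gamma\to0$.

**Step 2: A resolvent identity.** Put $x=(2-\epsilon/2)\tau$. For $T\in\mathcal F$ we have $\|A_T-I\|\le2t+t^2$. For large $n$, the matrices
$$R^\pm(T)=\big(xI\pm(A_T-I)\big)^{-1}$$
are thus positive definite, with norm at most $4/(\epsilon\tau)$. For $j\in T$, the Schur complement formula reads
$$x\pm(A_{jj}-1)=\frac1{R^\pm(T)_{jj}}+\phi_j^*\Phi_{T-j}\,R^\pm(T-j)\,\Phi_{T-j}^*\phi_j.$$
Sum over $j\in T$ and over both signs, and apply (6) to the last term. This gives
$$2x\,\mathbb E'|T|=\sum_\pm\mathbb E'\Big[\sum_{j\in T}\frac1{R^\pm_{jj}}+\frac pq\operatorname{tr}(R^\pm V)\Big],\tag{8}$$
where
$$V=(A^2)_T-(A_T)^2-\sum_{i\in B(T)}\Phi_T^*\phi_i\phi_i^*\Phi_T.$$

**Step 3: The rank constraint.** Fix $\eta\in(0,1)$. Let $D$ be diagonal with entries $d_j=1/\max(P_{jj},\eta)\ge1$. Expanding $(A-PD)^*(A-PD)\succeq0$ gives
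$$A^2\succeq AD+DA-DPD.$$
Restrict this to $T$. We have $\|A_T-I\|=O(\tau)$ and $2d_j-d_j^2P_{jj}\ge d_j$. By (7) and Cauchy–Schwarz, the off-diagonal part of $P_T$ has expected trace norm at most $(p^2m\,\mathbb E'|T|)^{1/2}=o(k)$. Each $i\in B(T)$ contributes trace at most 16 to the last sum in $V$. Therefore
$$V\succeq D_T-I-\mathcal E(T),\qquad\mathbb E'\|\mathcal E\|_1=o(k),$$
for a Hermitian matrix $\mathcal E(T)$.

Insert this into (8), and use $1/u+vu\ge2\sqrt v$ together with (7). Since $p\|R^\pm\|=O(\tau)$, we obtain
$$x\ge2\sqrt p\cdot\frac1n\sum_{j=1}^n\sqrt{d_j-1}-o(\tau).\tag{9}$$

The function $\omega(\ell)=\sqrt{1/\ell-1}$ is convex on $(0,3/4]$ and concave on $[3/4,1]$. Its tangent at $\gamma$ takes the value $\omega(\gamma)\big(1-\frac1{2\gamma}\big)\le0$ at $\ell=1$. So $\omega$ lies above this tangent on all of $(0,1]$.

The numbers $1/d_j$ have average at most $m/n+\eta$. Hence the average in (9) is at least $\omega(\gamma)-|\omega'(\gamma)|\eta-o(1)$. As $\tau\sim\sqrt p\,\omega(\gamma)$, we conclude that $x\ge(2-O(\eta)-o(1))\tau$. For small $\eta$ this contradicts the choice of $x$, and Theorem 1 is proved. $\square$

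## V. Matrices that Attain the Bound

This section proves Theorem 4. Statement 3 clearly implies statement 1.

In Sections V-A and V-B we assume statement 1, with $a=\sin(\beta-\alpha)$ and $b=\sin(\beta+\alpha)$. By Section III-A, we may assume that $\|\Phi\|\le M$. Unless stated otherwise, $T$ now has the critical density $\gamma$. Constants $C$ depend only on $p$ and $\gamma$.

### A. A Stability Inequality

**Theorem 5.** Let $g$ be continuous and real, and let $F=Q\,g(QAQ)$. Let $J$ have rows $J_i=\tan\beta\,(1-\xi_i)\,F_i(T+i)$. Then
$$\|(A-I)J\|_{\rm av}^2\le C\,\|F\|_{\rm av}\,\|\Phi F\|_{\rm av}+o(1).$$

**Proof:** The map $F\mapsto J$ is linear and preserves $\|\cdot\|_{\rm av}$. So we may assume that $g$ is a polynomial. Use Section III-B with $\theta=\beta$. Direct substitution shows that $J=G_{\beta+\pi/2}(\chi^\beta)$. We identify $F$ and $J$ with the polynomials $G_\beta$ and $G_{\beta+\pi/2}$.

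Put $e=\|\Phi F\|_{\rm av}\le MN$ and $s_\psi=\sin(\beta-\psi)$, so that $s_\alpha=a$ and $s_{-\alpha}=b$. Then
$$G_\psi=\cos(\beta-\psi)\,F-s_\psi J.\tag{10}$$
The two inequalities in (4) now give $\|\Phi J\|_{\rm av}=N+O(e)+o(1)$. Consequently,
$$\|\Phi G_\psi\|_{\rm av}^2=s_\psi^2N^2+O(eN)+o(1)\qquad(\psi=\pm\alpha).$$

At density $p$, the matrix $A_T-s_\psi^2I$ is bounded, and it is semidefinite apart from the part controlled by (1). Since $(\lambda-s_\psi^2)^2\le C|\lambda-s_\psi^2|$ on $[0,M^2]$, evaluation at $\chi^\psi$ gives
$$\|Q(A-s_\psi^2I)G_\psi\|_{\rm av}^2\le CeN+o(1)\qquad(\psi=\pm\alpha).\tag{11}$$

For a multilinear matrix $X$, write $X_i=X_i^0+z_iX_i^1$, where $X_i^0$ and $X_i^1$ do not involve $z_i$. Put $X^{[\psi]}=X^0\sin\psi+X^1\cos\psi$. At $\chi^\psi$ we have $QX=QX^{[\psi]}/\sin\psi$, and so $\|QX\|_{\rm av}=\|X^{[\psi]}\|_{\rm av}$. Moreover,
$$\|X\|_{\rm av}^2=\|X^0\|_{\rm av}^2+\|X^1\|_{\rm av}^2\le C\big(\|X^{[\alpha]}\|_{\rm av}^2+\|X^{[-\alpha]}\|_{\rm av}^2\big).\tag{12}$$

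We have $G_\psi^{[\psi]}=U$ and $J^{[\psi]}=-s_\psi U$. Hence, by (10),
$$\big((A-s_\psi^2I)G_\psi\big)^{[\psi]}=-s_\psi\big((A-I)J\big)^{[\psi]}+\cos(\beta-\psi)\,(AF)^{[\psi]}.$$
The last term has norm at most $Me$. The theorem follows from (11) and from (12) with $X=(A-I)J$. $\square$

### B. Optimal Matrices Are Tight and Incoherent

**Step 1: Small singular values are scarce.** Fix a small $s>0$. By Theorem 3, the bulk at density $\sin^2(\beta-2s)$ lies above $\sin2s>s$. Raising the density to $\gamma$ adds at most $2sn$ columns on average. By interlacing, the expected number of singular values below $s$ is at most $Csn+o(n)$. After enlarging $C$, this holds for every fixed $s>0$.

For fixed $\eta\in(0,1)$, define
$$\Gamma_\eta=(\Phi Q\Phi^*+\eta I)^{-1},\qquad F=\eta Q(QAQ+\eta I)^{-1}=Q-Q\Phi^*\Gamma_\eta\Phi Q.$$
Integrate the preceding count against $2s\eta(s^2+\eta)^{-2}\,ds$, and use $\operatorname{tr}\eta\Gamma_\eta=\operatorname{tr}F+m-|T|$. This gives
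$$n^{-1}\mathbb E\operatorname{tr}F\le C\sqrt\eta,\qquad n^{-1}\mathbb E\operatorname{tr}\eta\Gamma_\eta\le C\sqrt\eta.\tag{13}$$
Here and in the rest of this subsection, estimates hold for all large $n$ once $\eta$ is fixed.

**Step 2: An approximate identity.** Let $H$ be the $n\times m$ matrix with rows $H_i=\phi_i^*\Gamma_\eta(T+i)$, and let $L=(I-Q)H$. Row $H_i$ is independent of $\xi_i$. Also,
$$QH=Q\Phi^*\Gamma_\eta,\qquad JQ=-\tan\beta\;L\Phi Q.$$

By (13), $\|F\|_{\rm av}^2\le C\eta^{1/2}$ and $\|\Phi F\|_{\rm av}^2\le C\eta^{3/2}$. Theorem 5 therefore gives
$$\|(A-I)L\Phi Q\|_{\rm av}\le C\eta^{1/2}.$$
Put $\zeta=\eta^{3/2}$. Applying (13) with $\eta$ and with $\zeta$, we also have
$$\|L\|_{\rm av}=\cot\beta\,\|QH\|_{\rm av}\le C\eta^{-1/4},\qquad\|Q\Phi^*\Gamma_\zeta\|_{\rm av}\le C\zeta^{-1/4},\qquad\|\zeta\Gamma_\zeta\|_{\rm av}\le C\zeta^{1/4}.$$
Since $L=(L\Phi Q)(Q\Phi^*\Gamma_\zeta)+L\,\zeta\Gamma_\zeta$, Cauchy–Schwarz yields
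$$n^{-1}\mathbb E\|(A-I)L\|_1\le C\eta^{1/2}\zeta^{-1/4}+C\eta^{-1/4}\zeta^{1/4}\le C\eta^{1/8}.$$

Write $X\approx X'$ when $\mathbb E\|X-X'\|_1\le C\eta^{1/8}n$. This relation is preserved by taking expectations and by multiplying by bounded matrices. We have shown that
$$L\approx AL,\qquad\Phi QH=I-\eta\Gamma_\eta\approx I.\tag{14}$$

**Step 3: Tightness and equal norms.** Let $\bar H=\mathbb EH$. Taking expectations in (14) gives $\bar H\approx A\bar H$ and $\gamma\Phi\bar H\approx I$. Hence
$$\gamma\bar H\approx\Phi^*,\qquad\Phi\Phi^*\approx I.\tag{15}$$
Since $\eta$ is arbitrary, $\|\Phi\Phi^*-I\|_1=o(n)$. This proves the claim about the $S_j$, and it also gives $\|A-P\|_1=o(n)$.

Next, $(H\Phi)_{ii}=1-F_{ii}(T+i)$, so (13) gives
$$\sum_i\mathbb E\,|(H\Phi)_{ii}-1|\le C\sqrt\eta\,n.\tag{16}$$
The absolute values of the entries of a matrix along any permutation sum to at most its trace norm. Thus (15) and (16) imply that $\sum_i|A_{ii}-\gamma|=o(n)$.

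**Step 4: Incoherence.** We have $Q-\gamma I=(1-\gamma)Q-\gamma(I-Q)$. So (14) gives
$$A(Q-\gamma I)H\Phi\approx(1-\gamma)A-\gamma L\Phi.$$
Take diagonal entries and use (16):
$$\sum_lA_{il}(\xi_l-\gamma)(H\Phi)_{li}=(1-\gamma)A_{ii}-\gamma(1-\xi_i)+\varepsilon_i,\qquad\sum_i\mathbb E|\varepsilon_i|\le C\eta^{1/8}n.$$

Multiply by $\xi_j-\gamma$, where $j\ne i$, and take expectations. On the left, every term with $l\ne j$ vanishes, because $H_l$ is independent of $\xi_l$. On the right, only $\varepsilon_i$ contributes. Thus
$$\gamma(1-\gamma)\,|A_{ij}(\bar H\Phi)_{ji}|\le\mathbb E|\varepsilon_i|.$$
Set $j=\pi(i)$ for a permutation $\pi$, sum over $i$, and use (15). Letting $\eta\to0$, we obtain
$$\sum_{i:\,\pi(i)\ne i}|A_{i\pi(i)}|^2=o(n),\quad\text{uniformly in }\pi.$$

For fixed $\delta>0$, the pairs $i\ne j$ with $|A_{ij}|>\delta$ form a graph of degree at most $M^4/\delta^2$. This graph is a union of boundedly many matchings. Hence
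$$\sum_{i\ne j}|A_{ij}|^4\le M^4\delta^2n+o(n).$$
Since $\delta$ is arbitrary and $\|A-P\|_F^2=o(n)$, statement 2 follows.

### C. Tight Incoherent Matrices Follow Wachter's Law

Assume statement 2, and let $T$ have density $p'$. This direction is proved in [8] under an entrywise incoherence hypothesis. We give a short argument under ours.

The difference $A-P$ is a matrix of norm $o(1)$ plus a matrix of rank $o(n)$. So it suffices to treat $P_T$. Put $X=P-\gamma I$, $Y=Q-p'I$ and $W_r=X(YX)^{r-1}$. Each $W_r$ has norm at most 1. We prove by induction that
$$\sum_{i,j}\mathbb E|(W_r)_{ij}|^4=o(n).\tag{17}$$
The case $r=1$ is the hypothesis. Let $r\ge2$, and let $T^l$ be $T$ with the membership of $l$ reversed. Telescoping gives
$$W_r(T^l)-W_r(T)=\pm\sum_{s=1}^{r-1}W_s(T)\,e_le_l^*\,W_{r-s}(T^l).\tag{18}$$

We first bound the mean. Every vector-valued $f$ satisfies $\|\mathbb E(\xi_l-p')f\|\le\mathbb E\|f(T^l)-f(T)\|$. By (18), row $l$ of $\mathbb E\,YW_{r-1}$ therefore has norm at most $\sum_{s<r-1}\mathbb E|(W_s)_{ll}|$. Induction and Hölder's inequality give
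$$\|\mathbb EW_r\|_F^2\le\|\mathbb E\,YW_{r-1}\|_F^2=o(n).\tag{19}$$

For the fluctuations, we use the moment form of the Efron–Stein inequality [17, Ch. 15]:
$$\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E\Big(\sum_l|f(T^l)-f(T)|^2\Big)^2.$$
Define $(K_s)_{il}=|W_s(T)_{il}|^2$ and $(K'_s)_{lj}=|W_s(T^l)_{lj}|^2$. By (18), the fourth central moments of the entries of $W_r$ sum to at most $C_r\sum_s\mathbb E\|K_sK'_{r-s}\|_F^2$.

The row and column sums of $K_s$ are at most 1, so $\|K_s\|\le1$. The law of $T^l$ has bounded density with respect to that of $T$, so $\mathbb E\|K'_{r-s}\|_F^2=o(n)$ by induction. Together with (19), this proves (17).

By (19), $n^{-1}\mathbb E\operatorname{tr}(YX)^r\to0$ for every $r\ge1$. Also $n^{-1}\operatorname{tr}X\to0$ and $\mathbb E\operatorname{tr}Y=0$. Since $P$ and $Q$ are projections, these limits determine all their mixed moments, which are those of free projections of traces $\gamma$ and $p'$. The compression of the first to the range of the second has law $\mu_{p',\gamma}$ [18]. This gives statement 3 and completes the proof of Theorem 4. $\square$

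## VI. Sharpness

This section proves Theorem 2. We write $k/n=\sin^2\alpha$, $m/n=\sin^2\beta$, $a=\sin(\beta-\alpha)$ and $b=\sin(\beta+\alpha)$.

### A. The Extreme Zeros of $f_k$

Since $f_{k-1}=f_k'$, the ratio $(r_1-r_k)/(r_1+r_k)$ is nondecreasing in $k$. It is at most 1, and $\tau\to1$ as $k/m\to1$. So it suffices to treat $k\le(1-\delta)m$ for each fixed $\delta>0$. In this range,
$$a^2\asymp b^2\asymp m/n,\qquad w:=b^2-a^2\asymp\sqrt{km}/n.$$

The polynomial $f_k(x)$ is a multiple of ${}_2F_1(-k,n-k+1;m-k+1;x)$ [1], and hence of the Jacobi polynomial $P_k^{(m-k,\,n-m-k)}(1-2x)$. Put $x=\sin^2t$ and
$$u(t)=(\sin t)^{m-k+1/2}(\cos t)^{n-m-k+1/2}f_k(x).$$
By [19, (4.24.2)], $u''+vu=0$, where
$$x(1-x)\,v=n^2(x-a^2)(b^2-x)+(2n+1)x(1-x)+\tfrac14.$$

Fix a small $\eta>0$. The right side is a concave quadratic that is positive on $[a^2,b^2]$. At $a^2-\eta w$ and at $b^2+\eta w$ it is at most $-\eta n^2w^2+O(m)$, which is negative for large $k$. Thus $v<0$ on the two end intervals beyond these points, and $|u|$ is convex there. As $u(0)=u(\pi/2)=0$, these intervals contain no further zero.

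Now consider the ranges $x\in[a^2+\eta w,\,a^2+2\eta w]$ and $x\in[b^2-2\eta w,\,b^2-\eta w]$. On each of them $v\gtrsim n^2w^2/b^2$, and each has $t$-length $\gtrsim w/b$. Since $nw^2/b^2\asymp k\to\infty$, Sturm comparison places a zero in each.

Therefore $r_k^2=a^2+o(w)$ and $r_1^2=b^2+o(w)$. As $(b-a)/(b+a)=\tau$, statement 1 follows.

### B. Achievability

We may assume that $(1+\epsilon)\tau<1$. It suffices to find a random $\Phi$ for which each fixed $T$ fails with probability at most $Ce^{-ck}$.

If $n\ge8m/\epsilon$, take independent standard Gaussian entries. The singular values of $\Phi_T$ lie within $(1+\epsilon/2)\sqrt k$ of $\sqrt m$, except with probability $2e^{-\epsilon^2k/8}$ [20]. In that event, $\sigma(T)\le(1+\epsilon/2)\sqrt{k/m}\le(1+\epsilon)\tau$.

If $n<8m/\epsilon$, let the rows of $\Phi$ be an orthonormal basis of a uniformly random $m$-dimensional subspace of $\mathbb R^n$. We use Gordon's theorem [21]: a uniformly random subspace of codimension $d$ meets a closed subset of the unit sphere of Gaussian width $W$ with probability at most $\exp\big(-(\sqrt d-1-W)_+^2/2\big)$.

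Let $\mathcal C_\psi$ be the set of unit vectors within angle $\psi\le\pi/2-\alpha$ of $\mathbb R^T$. Splitting a Gaussian vector into its parts on and off $T$ shows that $\mathcal C_\psi$ has width at most $\sqrt n\sin(\alpha+\psi)+2$.

Define $\delta$ by $\tan(\alpha+\delta)=(1+\epsilon)\tan\alpha$. Then $\alpha+\delta<\beta$ and $\delta\ge\epsilon\alpha/2$. Apply Gordon's theorem twice:

- to the kernel, with $\psi=\beta-\alpha-\delta$;
- to the row space, with $\psi=\pi/2-\beta-\alpha-\delta$.

Since $\beta\le\pi/4$ is bounded below in terms of $\epsilon$, in both cases $\sqrt d-1-W\ge c\sqrt k-3$. When neither subspace meets its set, the singular values of $\Phi_T$ lie in $[\sin(\beta-\alpha-\delta),\sin(\beta+\alpha+\delta)]$. This interval has spread $(1+\epsilon)\tau$, which proves statement 2.

### C. The Exponent $k^2/m$

Let the columns of $\Phi$ run cyclically through the standard basis of $\mathbb R^m$. Draw $T$ one element at a time. After $j<k\le m/2$ draws, at least $3n/4$ columns remain, and at most $jn/m$ of them repeat a vector already drawn. Hence
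$$\operatorname{Frac}_k\{\sigma(T)=0\}\ge\prod_{j<k}\Big(1-\frac{4j}{3m}\Big)\ge e^{-2k^2/m}.$$
This proves statement 3. $\square$

## VII. Conclusions

The structural bound was derived for the worst supports of a CS matrix, where it can be loose. For typical supports and $n\ge2m$, we have found the following.

1. When $k\gg\sqrt m$, it is asymptotically the best conditioning that any matrix can offer. When $k\ll\sqrt m$, almost every submatrix can have orthonormal columns.
2. When $\sqrt m\ll k<m\ll n$, Gaussian matrices have asymptotically optimal spread. This contrasts with their poor worst-case performance for $k=2$ reported in [1].
3. For proportional sizes, attaining the two extreme zeros of $f_k$ forces the whole spectrum to follow the remaining zeros.

Our proof of Theorem 1 argues by contradiction and gives no explicit dependence of $c$ on $\epsilon$. We have not determined the best such dependence, nor the size of the exceptional fraction when $n/m\to1$.
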